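# Hölder stability of Ky Fan type vector equilibrium problems is decided on line segments

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hölder continuity of solution maps to parametric vector equilibrium problems has been derived from many monotonicity and concavity assumptions. We determine the exact condition for problems of Ky Fan type in normed spaces. This means that the objective map is continuous, no point improves on itself, and the points improving on a given point form a convex set. We prove that an estimate of Hausdorff continuity, jointly in the tolerance, the parameter and the constraint set, holds for all compact convex constraint sets if and only if it holds for line segments, with the same exponents and constants. Exact solutions are included and need not be unique. The best modulus is given by a formula that involves only the data. When each criterion is itself of Ky Fan type, the problem is at least as stable as its least stable pair of criteria. For Lipschitz data that are cone-convex in the second variable, Lipschitz estimates in the tolerance pass from segments to weakly compact convex sets without any weak continuity assumption. For Lipschitz vector variational inequalities, near an interior point that is not a solution, Hölder stability of exact solutions is equivalent to strong pseudomonotonicity. For semialgebraic data on compact domains, continuity on segments already implies Hölder continuity on all compact convex sets.

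**Key words:** Vector equilibrium problem, Hölder continuity, necessary and sufficient condition, approximate solution, Ky Fan inequality

## INTRODUCTION

Equilibrium problems [7] provide one language for optimization, variational inequalities and games. A central question in their stability theory is which objective maps make the solution set depend on the data in a Hölder continuous way.

The known sufficient conditions fall into three groups. Strong monotonicity gives Hölder continuity of exact solutions [1, 18, 25], through uniqueness for the problem or for its scalarizations. Nonunique exact solutions are treated in [19], under assumptions that involve the unknown solution set. For positive tolerances, concavity in the first variable suffices [2, 3, 4, 20], as it does in convex optimization [5]. Dai, Duy and Tam [11] replace concavity by a lower level quasiconcavity in the point and the tolerance jointly. There are also necessary and sufficient conditions for lower semicontinuity under a given constraint map [26], but these again refer to the solution set.

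The monotonicity and concavity assumptions above concern the objective map alone, and they are inherited by convex subsets of its domain. They therefore give stability for all constraint maps at once. We ask for the weakest assumption of this kind.

For problems of Ky Fan type the answer is one-dimensional. **A modulus of continuity is valid on all compact convex constraint sets exactly when it is valid on line segments** (Theorems 3.1 and 3.2). No constant is lost, even though solution sets in higher dimensions may be nonconvex. To our knowledge this reduction is new. We derive from it a reduction to two criteria (Theorem 3.3), the exact replacement for the hypothesis of [11] (Theorem 3.4), and a converse to the strong monotonicity theorems (Corollary 3.8). It also shows that qualitative stability implies quantitative stability for algebraic data (Corollaries 3.9 and 3.10).

The tools are classical. We combine the KKM lemma [13] with a radial retraction, as in Schaefer's proof of the Leray–Schauder principle [22], and we pass to weak limits as in [10]. The extension to weakly compact sets in Theorem 3.6 uses the regularized gap function and its descent direction [14, 21]; see [6] for the conditions usually imposed to obtain descent.

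Section 2 contains the setting and two lemmas. Section 3 contains the main results, examples on the role of the assumptions, and special cases.

## PRELIMINARIES

Let $X,Y,\Lambda,M$ be real normed spaces and let $A\subset X$ be nonempty and convex. Let $C\subset Y\neq\{0\}$ be a pointed closed convex cone, and fix $e\in\operatorname{int}C$. We write $\mathbb B(x,r)$ for a closed ball and $[a,b]$ for a segment, where $a=b$ is allowed. For nonempty sets, put

$$\mathcal H^*(U,V)=\sup_{u\in U}d(u,V),\qquad \mathcal H(U,V)=\max\{\mathcal H^*(U,V),\mathcal H^*(V,U)\}.$$

Given $f:A\times A\times M\to Y$, a convex set $K\subset A$ and $p=(\varepsilon,\mu)\in\mathbb R_+\times M$, we study the following problem.

**(WEP)** Find $x\in K$ such that $f(x,y,\mu)+\varepsilon e\notin-\operatorname{int}C$ for all $y\in K$.

Its solution set is denoted by $S(p,K)$ or $S(\varepsilon,\mu,K)$. We omit $\mu$ when it is fixed. The set of points that improve on $x$ is

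$$P_p(x)=\{y\in A: f(x,y,\mu)+\varepsilon e\in-\operatorname{int}C\},$$

so that $S(p,K)=\{x\in K:P_p(x)\cap K=\emptyset\}$.

Except in Example 3.7(a), **we assume that the problem is of Ky Fan type**. This means that, for all $x\in A$ and $p=(\varepsilon,\mu)$:

- **(A1)** $f(\cdot,\cdot,\mu)$ is continuous;
- **(A2)** $f(x,x,\mu)\notin-\operatorname{int}C$;
- **(A3)** $P_p(x)$ is convex.

Condition (A3) holds if $f(x,\cdot,\mu)$ is $C$-convex. It also holds if $C=\mathbb R^m_+$ and the components of $f(x,\cdot,\mu)$ are quasiconvex.

Let $B_e^*=\{\xi\in C^*:\langle\xi,e\rangle=1\}$, where $C^*$ is the dual cone. The Gerstewitz function [15]

$$\psi(v)=\max_{\xi\in B_e^*}\langle\xi,v\rangle$$

is sublinear, Lipschitz and $C$-increasing. Moreover, $v+\varepsilon e\in-\operatorname{int}C$ if and only if $\psi(v)<-\varepsilon$. Put

$$\phi_\mu(x,y)=\psi(f(x,y,\mu)),\qquad \gamma_\mu(x,z)=\max_{w\in[x,z]}\bigl(-\phi_\mu(x,w)\bigr).$$

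Both functions are continuous. By (A2), $\phi_\mu(x,x)\ge0$, and hence $x\notin P_p(x)$. The inequality $\gamma_\mu(x,z)\le\varepsilon$ says that $P_p(x)\cap[x,z]=\emptyset$.

From now on $p$ ranges over a given set $\Pi\subset\mathbb R_+\times M$.

**Definition 2.1.** A nonempty weakly compact convex set $K\subset A$ is *admissible* if the following holds for all $p\in\Pi$ and $x,y\in K$. Whenever a net $(u_\nu)$ in $K$ converges weakly to $x$ and $P_p(u_\nu)\cap[x,y]=\emptyset$ for all $\nu$, one has $y\notin P_p(x)$.

This is the closedness condition of [10]. **Every nonempty compact convex set is admissible**, because its weak and norm topologies agree. A nonempty weakly compact convex set $K$ is admissible if the sets $\{x\in K:y\notin P_p(x)\}$ are weakly closed. This is the case under the lower level quasiconcavity of [11], which makes these closed sets convex.

**Definition 2.2.** The problem is *unimodal at* $p=(\varepsilon,\mu)$ if, for all $x,z\in A$ and $u\in[x,z]$,

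$$\gamma_\mu(x,z)\le\varepsilon\ \Longrightarrow\ \gamma_\mu(u,z)\le\varepsilon .$$

For a scalar variational inequality and $\varepsilon=0$, this is pseudomonotonicity; compare the characterizations in [17]. The next lemma shows that stability forces unimodality.

**Lemma 2.3.** *The problem is unimodal at $p=(\varepsilon,\mu)$ under either of the following conditions.*

*(a) For each $b\in A$, the map $a\mapsto S(p,[a,b])$ is Hausdorff continuous on $A$.*

*(b) For each segment $I\subset A$, the map $t\mapsto S(t,\mu,I)$ is Hausdorff continuous on $(\varepsilon,+\infty)$.*

*Proof.* The solution sets involved are nonempty by Lemma 2.4 below. Suppose that $u\in[x,z]$ and $\gamma(x,z)\le\varepsilon<\gamma(u,z)$. Fix $t\in[\varepsilon,\gamma(u,z))$, and let $a$ be the last point of $[x,u]$ with $\gamma(a,z)\le t$. By continuity, $a\ne u$, $\gamma(a,z)=t$, and $\gamma(\cdot,z)>t$ on $(a,u]$.

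Thus $a\in S(t,[a,z])$, whereas

$$S(t,[a',z])\subset(u,z]\quad\text{for }a'\in(a,u],\qquad S(t',[a,z])\subset(u,z]\quad\text{for }0\le t'<t .$$

All these sets are at distance at least $\|u-a\|$ from $a$. The choice $t=\varepsilon$ contradicts (a), and any choice $t>\varepsilon$ contradicts (b). $\square$

**Lemma 2.4.** *Let $p\in\mathbb R_+\times M$. Let $K\subset A$ be nonempty, compact and convex, or let $K$ be admissible and $p\in\Pi$. Suppose that $\rho:K\to K$ is continuous and $z\notin P_p(\rho(z))$ for all $z\in K$. Then $S(p,K)$ meets the weak closure of $\rho(K)$. In particular, $S(p,K)\neq\emptyset$.*

*Proof.* Let $F\subset K$ be a polytope. For $y\in F$, consider the closed set

$$G(y)=\{z\in F:y\notin P_p(\rho(z))\}.$$

Suppose that $z\in\operatorname{conv}\{y_1,\dots,y_n\}$ belongs to no $G(y_j)$. Then every $y_j$ lies in $P_p(\rho(z))$. By (A3), so does $z$, contrary to the hypothesis. Hence the convex hull of any finite family $(y_j)$ is covered by the sets $G(y_j)$. The KKM lemma [13] gives a point $z_F\in\bigcap_{y\in F}G(y)$. The point $u_F=\rho(z_F)$ satisfies $P_p(u_F)\cap F=\emptyset$.

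Direct the polytopes by inclusion. A subnet of $(u_F)$ converges weakly to some $u\in K$. For each $y\in K$ we eventually have $[u,y]\subset F$, so the property in Definition 2.1 gives $y\notin P_p(u)$. Therefore $u\in S(p,K)$. For the last assertion, take $\rho$ to be the identity. $\square$

## HÖLDER CONTINUITY OF EXACT AND APPROXIMATE SOLUTION MAPS

Let $p=(\varepsilon,\mu)$ and $p'=(\varepsilon',\mu')$ belong to $\Pi$, and let $\delta\ge0$. We compare three quantities in $[0,+\infty]$. The first two measure stability on all constraint sets and on segments:

$$\omega(p,p',\delta)=\sup\{\mathcal H^*(S(p,K),S(p',K')):K,K'\text{ admissible},\ \mathcal H(K,K')\le\delta\},$$

$$\sigma(p,p',\delta)=\sup\{\mathcal H^*(S(p,[a,b]),S(p',[a',b'])):\|a-a'\|\le\delta,\ \|b-b'\|\le\delta\},$$

where the endpoints lie in $A$.

The third quantity involves only the data. A *$(p,p',\delta)$-test* is a tuple $(x,z,x',z',u)\in A^5$ with

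$$\|x-x'\|\le\delta,\qquad\|z-z'\|\le\delta,\qquad u\in[x',z'],$$

which satisfies

- **(T1)** $f(x,w,\mu)+\varepsilon e\notin-\operatorname{int}C$ for all $w\in[x,z]$;
- **(T2)** $u=x'$ or $f(u,z',\mu')+\varepsilon'e\in-\operatorname{int}C$.

The *length* of the test is $\|u-x\|$. Let $\kappa(p,p',\delta)$ be the supremum of these lengths.

**Theorem 3.1.** *For (WEP) of Ky Fan type, $\sigma\le\omega\le\kappa$. If the problem is unimodal at $p'$, then*

$$\omega(p,p',\delta)=\sigma(p,p',\delta)=\kappa(p,p',\delta)\qquad\text{for all }p\in\Pi,\ \delta\ge0 .$$

*Proof.* Segments are admissible, and moving their endpoints by at most $\delta$ moves them by at most $\delta$ in the Hausdorff distance. Hence $\sigma\le\omega$. The other inequalities are proved in two steps.

*Step 1.* Let $K,K'$ be admissible with $\mathcal H(K,K')\le\delta$. Let $r_0$ be the supremum of the lengths of the $(p,p',\delta)$-tests with $x,z\in K$ and $x',z'\in K'$. We show that

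$$\mathcal H^*(S(p,K),S(p',K'))\le r_0. \tag{1}$$

Fix $x\in S(p,K)$ and $r>r_0$. Distances to weakly compact sets are attained, so there is $x'\in K'$ with $\|x-x'\|\le\delta$. The tuple $(x,x,x',x',x')$ is a test, and therefore $\|x-x'\|<r$.

Thus $\mathbb B(x,r)-x'$ is a convex neighborhood of zero. Let $j$ be its Minkowski functional, and define

$$\rho(z')=x'+\frac{z'-x'}{\max\{1,j(z'-x')\}},\qquad z'\in K'.$$

This is a continuous map of $K'$ into $K'\cap\mathbb B(x,r)$, and $\rho(z')\in[x',z']$.

We claim that $z'\notin P_{p'}(\rho(z'))$ for every $z'\in K'$. If $\rho(z')=z'$, this follows from (A2). Otherwise $\|\rho(z')-x\|=r$. Choose $z\in K$ with $\|z-z'\|\le\delta$. Since $x\in S(p,K)$ and $[x,z]\subset K$, condition (T1) holds. If $z'$ belonged to $P_{p'}(\rho(z'))$, then $(x,z,x',z',\rho(z'))$ would be a test of length $r>r_0$. This proves the claim.

Closed balls are weakly closed, so Lemma 2.4 gives a point of $S(p',K')$ in $\mathbb B(x,r)$. Letting $r\downarrow r_0$ proves (1). In particular, $\omega\le\kappa$.

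*Step 2.* Assume that the problem is unimodal at $p'$. We show that every test satisfies

$$\|u-x\|\le\max\bigl\{\|x-x'\|,\ \mathcal H^*(S(p,[x,z]),S(p',[x',z']))\bigr\}. \tag{2}$$

This is clear if $u=x'$. Otherwise (T2) gives $\gamma_{\mu'}(u,z')>\varepsilon'$. By unimodality, $\gamma_{\mu'}(v,z')>\varepsilon'$ for every $v\in[x',u]$. Hence every $w\in S(p',[x',z'])$ lies in $(u,z']$. For such a point $w$ we have $u\in[x',w]$, and convexity of the norm gives

$$\|u-x\|\le\max\{\|x'-x\|,\|w-x\|\}.$$

By (T1), $x\in S(p,[x,z])$. Taking the infimum over $w$ proves (2).

Degenerate segments show that $\|x-x'\|\le\sigma(p,p',\delta)$. So (2) yields $\kappa\le\sigma$. $\square$

A *modulus* is a function $\Omega:\Pi\times\Pi\times\mathbb R_+\to[0,+\infty]$ that is nondecreasing in its last variable and satisfies $\Omega(p,p,\delta)\to0$ as $\delta\to0$, for each $p$. The problem is *$\Omega$-stable* on a family of sets if

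$$\mathcal H^*(S(p,K),S(p',K'))\le\Omega(p,p',\mathcal H(K,K'))$$

for all $p,p'\in\Pi$ and all $K,K'$ in the family. Hölder continuity corresponds to

$$\Omega(p,p',\delta)=k_1|\varepsilon-\varepsilon'|^{\theta_1}+k_2\|\mu-\mu'\|^{\theta_2}+k_3\delta^{\theta_3}.$$

The tolerance zero is allowed in $\Pi$.

**Theorem 3.2.** *Let (WEP) be of Ky Fan type. For every modulus $\Omega$, the following are equivalent:*

*(i) the problem is $\Omega$-stable on all admissible sets;*

*(ii) it is $\Omega$-stable on segments;*

*(iii) every $(p,p',\delta)$-test has length at most $\Omega(p,p',\delta)$.*

*Moreover, the map $(p,K)\mapsto S(p,K)$, with $K$ nonempty, compact and convex, is Hausdorff continuous if and only if $(p,a,b)\mapsto S(p,[a,b])$ is Hausdorff continuous on $\Pi\times A\times A$.*

*Proof.* Clearly (i) implies (ii). If (ii) holds, then $\sigma\le\Omega$, and Lemma 2.3(a) shows that the problem is unimodal throughout $\Pi$. Theorem 3.1 gives $\kappa=\sigma\le\Omega$, which is (iii). Finally, (iii) implies (i) because $\omega\le\kappa$.

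In the last assertion, only sufficiency needs proof. Unimodality again follows from Lemma 2.3(a). Let $(p_n,K_n)\to(p,K)$. The sets $Z=K\cup\bigcup_nK_n$ and $\Pi_0=\{p,p_1,p_2,\dots\}$ are compact. Hence the solution map on segments is uniformly continuous on $\Pi_0\times Z\times Z$. Applying (1) and (2) in both directions, with $\delta=\mathcal H(K_n,K)$, gives $\mathcal H(S(p_n,K_n),S(p,K))\to0$. $\square$

We next reduce the number of criteria. Let $E\subset B_e^*$ be a weak* compact set with $\psi(v)=\max_{\xi\in E}\langle\xi,v\rangle$ for all $v$. For $C=\mathbb R_+^m$ and $e=(1,\dots,1)$, one can take the coordinate functionals. The functions $f_\xi=\langle\xi,f\rangle$, $\xi\in E$, are called the *criteria*. Each pair $(f_\xi,f_\zeta)$ defines a problem with cone $\mathbb R_+^2$ and direction $(1,1)$.

**Theorem 3.3.** *Assume that $f_\xi(x,x,\mu)\ge0$ and that $f_\xi(x,\cdot,\mu)$ is quasiconvex, for all $\xi\in E$, $x\in A$ and $\mu\in M$. Let $\Omega$ be a modulus.*

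*(a) If every pair $(f_\xi,f_\zeta)$, $\xi,\zeta\in E$, is $\Omega$-stable on segments, then (WEP) is $\Omega$-stable on all admissible sets.*

*(b) Suppose in addition that $f(x,x,\mu)=0$ for all $x,\mu$. Suppose also that either $f$ is affine in $y$, or $f$ is $C$-convex in $y$ and $\Pi\subset\{0\}\times M$. Then it suffices that every single criterion be $\Omega$-stable on segments.*

*Proof.* The subproblems are of Ky Fan type. By Theorem 3.2, it is enough to show that each test for $f$ is a test for one of them. Condition (T2) passes to every subproblem, so only (T1) needs attention. Put

$$h_\xi(s)=f_\xi(x,x+s(z-x),\mu).$$

Condition (T1) says that $\max_{\xi\in E}h_\xi\ge-\varepsilon$ on $[0,1]$.

(a) For each $n$, the compact intervals $\{s\in[0,1]:h_\xi(s)\le-\varepsilon-1/n\}$, $\xi\in E$, have empty intersection. By Helly's theorem on the line, two of them, with indices $\xi_n,\zeta_n$, already have empty intersection. Any weak* cluster point $(\xi,\zeta)$ of $(\xi_n,\zeta_n)$ satisfies $\max\{h_\xi,h_\zeta\}\ge-\varepsilon$ on $[0,1]$. This is (T1) for that pair.

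(b) In the affine case, choose $\xi$ with $h_\xi(1)\ge-\varepsilon$. Then $h_\xi(s)=sh_\xi(1)\ge-\varepsilon$ on $[0,1]$. In the other case, choose $\xi_n$ with $h_{\xi_n}(1/n)\ge0$. This function is convex and vanishes at zero, so it is nonnegative on $[1/n,1]$. A cluster point $\xi$ satisfies $h_\xi\ge0$ on $[0,1]$. $\square$

Helly's theorem also describes the weakly efficient set of a convex program in $\mathbb R^n$ through subfamilies of $n+1$ criteria [24]. Theorem 3.3 shows that two criteria suffice for stability, in every dimension.

Unlike linear scalarization [3, 11, 18], the theorem does not require weighted sums to be stable. For instance, on $A=[-1,1]$ the criteria $(2-x)(y-x)$ and $(-2-x)(y-x)$ have Lipschitz exact solution maps, since each selects an endpoint. Their average does not: its solution set is $\{0,1\}$ on $[0,1]$ and $\{1\}$ on $[\delta,1]$ for $0<\delta<1$.

We now identify the exact condition behind the results on approximate solutions.

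**Theorem 3.4.** *Let (WEP) be of Ky Fan type. Let $\bar\varepsilon\ge0$, $k>0$, $0<\theta\le1$ and $\Pi=[\bar\varepsilon,+\infty)\times M$. The following are equivalent.*

*(i) For all admissible $K$, all $\mu$ and all $\varepsilon,\varepsilon'\ge\bar\varepsilon$,*

$$\mathcal H(S(\varepsilon,\mu,K),S(\varepsilon',\mu,K))\le k|\varepsilon-\varepsilon'|^\theta .$$

*(ii) The same estimate holds for all segments.*

*(iii) Whenever $x,z\in A$, $u\in[x,z]$ and $\phi_\mu(u,z)<-\bar\varepsilon$,*

$$\phi_\mu(u,z)\ge\min_{w\in[x,z]}\phi_\mu(x,w)+\bigl(\|u-x\|/k\bigr)^{1/\theta}. \tag{3}$$

*Suppose that these conditions hold. Let $K:\Lambda\rightrightarrows A$ have admissible values and satisfy $\mathcal H(K(\lambda),K(\lambda'))\le l\|\lambda-\lambda'\|^\alpha$. Suppose also that*

$$f(x',y',\mu')-f(x,y,\mu)+\bigl(l_1\|x-x'\|^{\alpha_1}+l_2\|y-y'\|^{\alpha_2}+h\|\mu-\mu'\|^\beta\bigr)e\in C$$

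*for all arguments, with positive constants and exponents. Then, for $\varepsilon,\varepsilon'\ge\bar\varepsilon$ and $\delta=l\|\lambda-\lambda'\|^\alpha$,*

$$\mathcal H\bigl(S(\varepsilon,\mu,K(\lambda)),S(\varepsilon',\mu',K(\lambda'))\bigr)\le\delta+k\bigl(|\varepsilon-\varepsilon'|+l_1\delta^{\alpha_1}+l_2\delta^{\alpha_2}+h\|\mu-\mu'\|^\beta\bigr)^\theta. \tag{4}$$

*Proof.* Fix $\mu$. Clearly (i) implies (ii).

Assume (ii). By Lemma 2.3(b), the problem is unimodal at every tolerance $\varepsilon\ge\bar\varepsilon$. Let $u\in[x,z]$ with $a:=-\phi(u,z)>\bar\varepsilon$, and take $\varepsilon'\in[\bar\varepsilon,a)$. Since $\gamma(u,z)>\varepsilon'$, unimodality gives $\varepsilon:=\gamma(x,z)>\varepsilon'$. The tuple $(x,z,x,z,u)$ is an $(\varepsilon,\varepsilon',0)$-test. Theorem 3.1 yields $\|u-x\|\le k(\varepsilon-\varepsilon')^\theta$. Letting $\varepsilon'\uparrow a$ gives (3).

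Assume (iii), and let $\varepsilon>\varepsilon'\ge\bar\varepsilon$. An $(\varepsilon,\varepsilon',0)$-test of positive length satisfies $u\in[x,z]$, $\gamma(x,z)\le\varepsilon$ and $\phi(u,z)<-\varepsilon'$. By (3), its length is at most $k(\varepsilon-\varepsilon')^\theta$. Since $S(\varepsilon',K)\subset S(\varepsilon,K)$, the inequality $\omega\le\kappa$ gives (i).

To prove (4), we shift the tolerance as in [2, 5]. Put $\eta=l_1\delta^{\alpha_1}+l_2\delta^{\alpha_2}+h\|\mu-\mu'\|^\beta$. Given $x\in S(\varepsilon,\mu,K(\lambda))$, choose $x'\in K(\lambda')$ within distance $\delta$ of $x$. Every $y'\in K(\lambda')$ is within distance $\delta$ of some $y\in K(\lambda)$, and then

$$\phi_{\mu'}(x',y')\ge\phi_\mu(x,y)-\eta\ge-\varepsilon-\eta .$$

Thus $x'\in S(\varepsilon+\eta,\mu',K(\lambda'))$. Apply (i) to the tolerances $\varepsilon+\eta$ and $\varepsilon'$, and then exchange the two problems. $\square$

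**Remark 3.5.** Let $A$ be bounded and $\bar\varepsilon>0$. The hypothesis of [11] asks that the set

$$\{(x,\varepsilon)\in A\times(0,+\infty):f(x,z,\mu)+\varepsilon e\notin-\operatorname{int}C\}$$

be convex for all $z,\mu$. Equivalently, $\max\{-\phi(\cdot,z),0\}$ is convex. For $u=x+t(z-x)$ with $\phi(u,z)<-\bar\varepsilon$, this gives

$$\phi(u,z)\ge(1-t)\phi(x,z)\ge\phi(x,z)+t\bar\varepsilon .$$

Hence (3) holds with $\theta=1$ and $k=\operatorname{diam}A/\bar\varepsilon$. We recover the estimate of [11] for problems of Ky Fan type with weakly compact constraint sets. The statement in [11] also allows bounded constraint sets and convexlike maps when solvability is assumed, and we do not cover that case.

Concavity is far from necessary. The same inequalities hold for $f(x,y)=T(x)(y-x)$ with $T$ continuous and $C$-monotone; compare the decay of the gap function in [16]. Corollary 3.10 gives classes with $\theta<1$.

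For Lipschitz estimates, the closedness condition of Definition 2.1 can be removed.

**Theorem 3.6.** *Fix $\mu$, $\bar\varepsilon\ge0$ and $k>0$, and let $K\subset A$ be nonempty, weakly compact and convex. In addition to (A1) and (A2), assume that $f$ is $C$-convex in $y$, and Lipschitz in $x\in K$ uniformly in $y\in K$. Suppose that*

$$\mathcal H(S(\varepsilon,I),S(\varepsilon',I))\le k|\varepsilon-\varepsilon'|\qquad(\varepsilon,\varepsilon'\ge\bar\varepsilon)$$

*for every segment $I\subset K$. Then $S(\bar\varepsilon,K)\ne\emptyset$, and the same estimate holds with $K$ in place of $I$.*

*Proof.* Theorem 3.4, applied with $A=K$, gives (3) on $K$ with $\theta=1$.

*Step 1.* We regularize the gap function. The set $K$ is weakly compact in the completion of $X$, so it is complete in norm. By Troyanski's theorem [23], its closed linear span in that completion has an equivalent locally uniformly rotund norm $|\cdot|$. This means that

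$$2|v|^2+2|v_n|^2-|v+v_n|^2\to0\ \Longrightarrow\ v_n\to v .$$

We may assume that $|\cdot|\le\|\cdot\|$. Let $D=\operatorname{diam}K$. For $\eta>0$, put

$$\Phi(x,y)=-\phi(x,y)-\eta|y-x|^2,\qquad g_\eta(x)=\max_{y\in K}\Phi(x,y),\qquad g(x)=\max_{y\in K}(-\phi(x,y)).$$

The maxima exist because continuous concave functions on $K$ are weakly upper semicontinuous. The function $\Phi$ is Lipschitz in $x$, uniformly in $y$. The functions $g,g_\eta$ are Lipschitz, and $g-\eta D^2\le g_\eta\le g$.

Let $y$ maximize $\Phi(x,\cdot)$ and let $(y_n)$ be a maximizing sequence. With $v=y-x$ and $v_n=y_n-x$, convexity of $\phi(x,\cdot)$ gives

$$g_\eta(x)\ge\Phi\Bigl(x,\frac{y+y_n}2\Bigr)\ge\frac{\Phi(x,y)+\Phi(x,y_n)}2+\frac\eta4\bigl(2|v|^2+2|v_n|^2-|v+v_n|^2\bigr).$$

Therefore $y_n\to y$ in norm.

*Step 2.* Suppose that $g_\eta(x)>\bar\varepsilon$, and let $y$ be the maximizer at $x$. By (A2), $y\ne x$. Put $x_t=x+t(y-x)$. We show that, as $t\downarrow0$,

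$$g_\eta(x_t)\le g_\eta(x)-(1/k-2\eta D)\|x_t-x\|+o(t). \tag{5}$$

Let $y_t$ be the maximizer at $x_t$. The Lipschitz property gives $\Phi(x,y_t)\to g_\eta(x)$, so $y_t\to y$ by Step 1. Put $u_t=x+t(y_t-x)$. Then $\|u_t-x_t\|=o(t)$, and hence

$$g_\eta(x_t)=\Phi(u_t,y_t)+o(t).$$

Also $\phi(u_t,y_t)\to\phi(x,y)<-\bar\varepsilon$. For small $t$, inequality (3) on $[x,y_t]$ therefore yields

$$\begin{aligned}\Phi(u_t,y_t)&\le\gamma(x,y_t)-\frac tk\|y_t-x\|-\eta(1-t)^2|y_t-x|^2\\&\le\gamma(x,y_t)-\eta|y_t-x|^2-(1/k-2\eta D)\,t\|y_t-x\|.\end{aligned}$$

Since $|w-x|\le|y_t-x|$ for $w\in[x,y_t]$, we have $\gamma(x,y_t)-\eta|y_t-x|^2\le g_\eta(x)$. This proves (5).

*Step 3.* Fix $\varepsilon\ge\bar\varepsilon$, $k'>k$ and $a_0\in K$. Choose $\eta$ with $1/k-2\eta D>1/k'$, and put $G=(g_\eta-\varepsilon)_+$. Ekeland's principle [12] gives $a_1\in K$ such that

$$G(a_1)+\frac{\|a_1-a_0\|}{k'}\le G(a_0),\qquad G(a)\ge G(a_1)-\frac{\|a-a_1\|}{k'}\quad(a\in K).$$

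By (5), the second inequality forces $G(a_1)=0$. Consequently,

$$\|a_1-a_0\|\le k'(g(a_0)-\varepsilon)_+,\qquad g(a_1)\le\varepsilon+\eta D^2 .$$

Repeat this construction with $\eta/2,\eta/4,\dots$. The resulting sequence is Cauchy. Its limit lies in $S(\varepsilon,K)$, at distance at most $k'(g(a_0)-\varepsilon)_++2k'\eta D^2$ from $a_0$. Letting $\eta\downarrow0$ and then $k'\downarrow k$, we obtain

$$d(a_0,S(\varepsilon,K))\le k(g(a_0)-\varepsilon)_+ .$$

Both assertions follow. $\square$

The following examples show the role of the assumptions. In the scalar examples, $C=\mathbb R_+$ and $e=1$.

**Example 3.7.** (a) *Condition (A3) cannot be replaced by convexlikeness and solvability.* Let $A=[-1,1]\times[0,2]$ and

$$f(x,y)=\max\{-|y_1-x_1|,\ y_2-x_2\}.$$

This function is Lipschitz and vanishes on the diagonal. Like every scalar function, it is convexlike in $y$. A lowest point of any compact set is an exact solution.

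On a segment $I$ with lowest endpoint $a$, we have $S(\varepsilon,I)=\{x\in I:c_I\|x-a\|\le\varepsilon\}$ for some $c_I\ge0$. This map is Lipschitz on $[\bar\varepsilon,+\infty)$ with constant $\operatorname{diam}A/\bar\varepsilon$, for every $\bar\varepsilon>0$. On the whole square, however,

$$\max_{y\in A}(-f(x,y))=\min\{1+|x_1|,x_2\}.$$

Thus $(0,2)\in S(1,A)$, while $S(\varepsilon,A)=[-1,1]\times[0,\varepsilon]$ for $\varepsilon<1$.

(b) *Pairs are needed in Theorem 3.3(a).* Let $A=[0,2]$, $C=\mathbb R^2_+$, $e=(1,1)$ and

$$f_1(x,y)=x-y,\qquad f_2(x,y)=\max\{(3-x)(x-y),\ y-x-2\}.$$

Both criteria are Lipschitz, convex in $y$, zero on the diagonal, and nonnegative for $y\le x$. For $x\le z$, their functions $\gamma(x,z)$ are

$$z-x\qquad\text{and}\qquad\min\Bigl\{(3-x)(z-x),\ \frac{2(3-x)}{4-x}\Bigr\}.$$

Both decrease in $x$ at rate at least $1/8$. So each criterion satisfies (3) with $\bar\varepsilon=0$, $\theta=1$ and $k=8$, and is Lipschitz stable by (4). For the pair,

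$$\max_{y\in A}(-\phi(x,y))=\min\{1,2-x\}.$$

Hence $S(1,A)=A$, while $S(\varepsilon,A)=[2-\varepsilon,2]$ for $\varepsilon<1$.

(c) *Weak compactness is needed in Theorem 3.6.* Let $A=K$ be the probability simplex in $\ell_1$, and consider the classical game of naming the larger integer:

$$f(x,y)=\sum_{i,j}\operatorname{sgn}(i-j)\,x_iy_j .$$

By Remark 3.5, the estimate on segments holds for every $\bar\varepsilon>0$. But $f(x,y)\to-1$ as $y$ runs through the unit vectors, so $S(\varepsilon,K)=\emptyset$ for $\varepsilon<1$.

We finish with three special cases. The first shows that a form of strong monotonicity is necessary for the Hölder stability of exact solutions.

**Corollary 3.8.** *Let $f(x,y)=T(x)(y-x)$, where $T:A\to\mathcal L(X,Y)$ is Lipschitz. Let $x_0\in\operatorname{int}A\setminus S(0,A)$ and $q\ge1$. The following are equivalent.*

*(i) There are a ball $B\subset A$ about $x_0$ and $k>0$ such that, for all nonempty compact convex $K,K'\subset B$,*

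$$\mathcal H(S(0,K),S(0,K'))\le k\,\mathcal H(K,K')^{1/q}.$$

*(ii) There are a ball $B\subset A$ about $x_0$ and $c>0$ such that, for all $x,y\in B$,*

$$T(x)(y-x)\notin-\operatorname{int}C\ \Longrightarrow\ T(y)(y-x)-c\|y-x\|^qe\notin-\operatorname{int}C .$$

*If $\dim X\ge2$, these conditions force $q\ge2$.*

*Proof.* Put $Q(x,y)=\psi(T(y)(y-x))$. This function is Lipschitz on bounded sets.

Assume (ii). Consider a $(0,0,\delta)$-test in $B$ with $u\ne x'$, and write $u=x'+t(z'-x')$. Condition (T2) gives $0<t<1$. By positive homogeneity of $\psi$, it also gives $Q(x',u)<0$. The point $v=x+t(z-x)$ satisfies $\|u-v\|\le\delta$. By (T1) and (ii),

$$c\|v-x\|^q\le Q(x,v)\le Q(x,v)-Q(x',u)\le L\delta,$$

where $L$ does not depend on the test. Thus every test has length at most $\delta+(L\delta/c)^{1/q}$. Since $B$ is bounded, Theorem 3.1 gives (i).

Assume (i). By Theorem 3.2, every $(0,0,\delta)$-test in $B$ has length at most $k\delta^{1/q}$. Since $x_0\notin S(0,A)$, there is $b\in X$ with $\psi(T(x_0)b)\le-3$. Write $y_s=y+sb$. Then

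$$T(y_s)(y_s-x)=T(y)(y-x)+(T(y_s)-T(y))(y-x)+sT(y_s)b .$$

Because $\psi$ is sublinear and $T$ is Lipschitz, there are $s_0>0$ and a smaller ball $B'$ about $x_0$ such that

$$Q(x,y_s)\le Q(x,y)-s,\qquad 2y_s-x\in B\qquad(x,y\in B',\ 0\le s\le s_0).$$

Shrinking $B'$, we may also assume that $Q<s_0$ on $B'\times B'$.

Let $x,y\in B'$ be distinct, with $\psi(T(x)(y-x))\ge0$. For $Q(x,y)_+<s\le s_0$, the tuple

$$(x,\ 2y-x,\ x,\ 2y_s-x,\ y_s)$$

is a $(0,0,2s\|b\|)$-test. Hence

$$\|y-x\|\le s\|b\|+k(2s\|b\|)^{1/q}\le k's^{1/q},$$

where $k'$ is independent of $x,y,s$. Letting $s\downarrow Q(x,y)_+$ gives $Q(x,y)\ge(\|y-x\|/k')^q$. This is (ii) on $B'$.

Finally, $\psi(T(x_0)b)<0<\psi(-T(x_0)b)$. If $\dim X\ge2$, the unit sphere is connected, so it contains a vector $d$ with $\psi(T(x_0)d)=0$. Then (ii) gives $cs^q\le Q(x_0,x_0+sd)=O(s^2)$ as $s\downarrow0$. Hence $q\ge2$. $\square$

**Corollary 3.9.** *Let (WEP) be of Ky Fan type, with $X,Y,M$ finite-dimensional. Suppose that $A,\Pi,C,f$ are semialgebraic and that $A,\Pi$ are compact. If $(p,a,b)\mapsto S(p,[a,b])$ is Hausdorff continuous, then there are $k,\theta>0$ such that*

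$$\mathcal H(S(p,K),S(p',K'))\le k\bigl(\|p-p'\|+\mathcal H(K,K')\bigr)^\theta$$

*for all $p,p'\in\Pi$ and all nonempty compact convex $K,K'\subset A$, whether or not these sets are semialgebraic.*

*Proof.* We may use Euclidean norms. The function $\mathcal H(S(p,[a,b]),S(p',[a',b']))$ is continuous on $(\Pi\times A\times A)^2$, and it is semialgebraic by the Tarski–Seidenberg theorem. It vanishes wherever

$$\Delta=\|p-p'\|+\max\{\|a-a'\|,\|b-b'\|\}$$

vanishes. The Łojasiewicz inequality for continuous semialgebraic functions on a compact set [8, Corollary 2.6.7] bounds it by $k\Delta^\theta$ for some $k,\theta>0$. Thus $\sigma(p,p',\delta)\le k(\|p-p'\|+\delta)^\theta$. Apply Lemma 2.3(a) and Theorem 3.1. $\square$

For two polynomial classes, the constant and the exponent can be chosen independently of the dimension and of the coefficients.

**Corollary 3.10.** *Fix $\mu$, and let (WEP) be of Ky Fan type with $C=\mathbb R^m_+$, $e=(1,\dots,1)$ and $f(x,x)=0$. Suppose that every function $s\mapsto f_i(x+s(z-x),z)$ is a polynomial of degree at most $d$ on $[0,1]$, where $d\ge1$. Assume one of the following:*

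*(i) $f$ is affine in $y$, and $\varepsilon\mapsto S(\varepsilon,I)$ is Hausdorff continuous on $(0,+\infty)$ for every segment $I\subset A$;*

*(ii) every $f_i(\cdot,y)$ is quasiconcave.*

*Then, for every nonempty compact convex $K\subset A$ and all $\varepsilon>\varepsilon'\ge0$,*

$$\mathcal H(S(\varepsilon,K),S(\varepsilon',K))\le4m\operatorname{diam}K\left(\frac{\varepsilon-\varepsilon'}{\varepsilon+\varepsilon'}\right)^{1/d}.$$

*Under (ii), the factor $m$ can be omitted. Under (i), the exponent $1/d$ is optimal.*

*Proof.* By Theorem 3.1 with $A=K$, it suffices to bound the length of an $(\varepsilon,\varepsilon',0)$-test in $K$. For a test of positive length, write $x_s=x+s(z-x)$ and $u=x_t$. Then $t>0$, $\gamma(x,z)\le\varepsilon$ and $\phi(u,z)<-\varepsilon'$.

Under (i), $\gamma(v,z)=\max\{0,-\phi(v,z)\}$ for all $v$. Lemma 2.3(b) gives unimodality at both tolerances. Therefore

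$$-\varepsilon\le\max_if_i(x_s,z)<-\varepsilon'\qquad(0\le s\le t).$$

So some component $f_i(x_s,z)$ lies in $[-\varepsilon,-\varepsilon']$ on a set of measure at least $\tau=t/m$.

Under (ii), choose $i$ with $f_i(x,z)\ge-\varepsilon$. We have $f_i(z,z)=0$ and $f_i(u,z)<-\varepsilon'$. Quasiconcavity then gives $-\varepsilon\le f_i(x_s,z)<-\varepsilon'$ on all of $[0,t]$, and we take $\tau=t$.

The Remez inequality [9, Section 5.1] has the following consequence. If a polynomial of degree at most $d$ is bounded in modulus by $\eta$ on a subset of $[0,1]$ of measure at least $\tau$, then it is bounded by $(4/\tau)^d\eta$ on $[0,1]$. Apply this to $f_i(x_s,z)+(\varepsilon+\varepsilon')/2$ and evaluate at $s=1$. We obtain

$$\varepsilon+\varepsilon'\le(4/\tau)^d(\varepsilon-\varepsilon').$$

Since $\|u-x\|\le t\operatorname{diam}K$, the estimates follow.

For optimality, let $A=[0,1]$ and $f(x,y)=T(x)(y-x)$, where $T$ is the polynomial $(1-(1-x)^d)/x$. On $[a,b]\subset A$, the function $\max_y(-f(x,y))=(x-a)T(x)$ is strictly increasing, so (i) holds. Moreover, $S(\varepsilon,A)=[0,1-(1-\varepsilon)^{1/d}]$ for $0\le\varepsilon\le1$. At $\varepsilon=1$, this map is not Hölder continuous with any exponent above $1/d$. $\square$

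**Remark 3.11.** The necessary conditions in this paper concern stability for all constraint sets in $A$. A particular constraint map can have a better modulus. We leave open whether Theorem 3.6 extends to exponents $\theta<1$ on weakly compact sets that are not admissible.

## LIST OF ABBREVIATIONS

WEP: Weak vector equilibrium problem.

KKM: Knaster–Kuratowski–Mazurkiewicz.
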